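# Sharp exponents and regularization thresholds for ensemble-based optimal control of uncertain dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation, with $N$ samples, of control-affine problems with Tikhonov parameter $\alpha$ and control bound $r\ge1$. Melnikov and Milz asked whether the factor $\alpha^{-1/2}$ in their error bounds is optimal. We determine the worst-case errors, up to factors polynomial in $r$, over a normalized class of problems with bounded $C^{1,1}$ data and a fixed number $m\ge2$ of controls. Truncated at one, the error is $\exp(\min\{r,\sqrt{2/\alpha}\}/5)/\sqrt N$ for optimal values and $\exp(6(1-\tau(\alpha))_+r/5)/\sqrt N$ for criticality measures, where $\tau(\alpha)$ is an explicit blow-up time. Without a control bound, two thresholds appear for convergence that is uniform over the class. For optimal values, the threshold is $\alpha=(8/25)(\ln N)^{-2}$. For critical points, the Monte Carlo rate holds if $\tau(\alpha)>1$, and otherwise the worst-case error is infinite for every sample size.

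**AMS subject classifications.** 90C15, 90C60, 49K45, 49K15

## 1 Introduction

The subject of this paper is the risk-neutral control problem
$$\min_{u\in L^2(0,1;\mathbb R^m)}\ \mathbb E[F(x^u(1,\xi),\xi)]+\psi(u),\tag{1.1}$$
whose $\mathbb R^n$-valued state $x^u(\cdot,\xi)$ solves
$$\dot x=f_0(x,\xi)+f_1(x,\xi)u(t),\qquad x(0)=x_0(\xi).\tag{1.2}$$
The random parameter $\xi$ takes values in a Polish space $\Xi$. The regularizer $\psi(u)$ equals $(\alpha/2)\|u\|_{L^2}^2$, with $\alpha>0$, on the set $\mathcal U$ of controls with values in $U$, and $+\infty$ elsewhere. Here $U$ is a closed convex subset of the ball of radius $r$ in $\mathbb R^m$.

Let $T(u,\xi):=F(x^u(1,\xi),\xi)$ and $g(u):=\mathbb E[T(u,\xi)]$. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the sample average approximation (SAA) of (1.1) is
$$\min_u\ \widehat g_N(u)+\psi(u),\qquad \widehat g_N(u):=\frac1N\sum_{i=1}^NT(u,\xi^i).\tag{1.3}$$
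We write $v^*$ and $\widehat v_N^*$ for the two optimal values. With $\Pi_{\mathcal U}$ the projection onto $\mathcal U$, the criticality measure of (1.1) is
$$\chi(u):=\|u-\Pi_{\mathcal U}(u-\nabla g(u)-\alpha u)\|_{L^2}.$$
SAA critical points $u_N^*$ are the zeros of the same expression with $\widehat g_N$ in place of $g$.

For $r<\infty$, Melnikov and Milz [7] proved that $\mathbb E|\widehat v_N^*-v^*|$ and $\mathbb E[\chi(u_N^*)]$ are at most
$$\frac{\mathrm{Const}}{\sqrt N}\Big(1+\frac1{\sqrt\alpha}\Big),\tag{1.4}$$
where the constant depends on $r$ but not on $N$ or $\alpha$. They left open whether the dependence on $\alpha$ is optimal, and noted the relevance of this question for inverse problems.

### 1.1 Contributions

We denote by $\mathcal E_{\rm val}(N,\alpha,r)$ and $\mathcal E_{\rm crit}(N,\alpha,r)$ the suprema of the two mean errors over the class defined in Section 3. The class consists of problems with bounded $C^{1,1}$ data in normalized units, a fixed number $m\ge2$ of controls, and a drift with one-sided Lipschitz constant $\lambda\ge0$. Let
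$$\tau(\alpha):=\int_0^\infty\Big[\Big(\lambda+\frac1\alpha\Big)^2+\frac2\alpha(e^z-1)\Big]^{-1/2}dz,\tag{1.5}$$
and let $\alpha_*$ be the unique solution of $\tau(\alpha_*)=1$. If $\lambda=0$, then $\alpha_*=1/2$.

**(a)** For all $N$, $\alpha>0$ and $r\in[1,\infty]$, we show that, up to factors polynomial in $1+L$,
$$\mathcal E_{\rm val}\approx\min\Big\{1,\frac{e^{L/5}}{\sqrt N}\Big\},\qquad L:=\min\{r,\sqrt{2/\alpha}\}.$$
For large $L$, the lower bound also applies to the suboptimality of any control computed from $N$ samples (Theorem 7.1 and Proposition 7.2).

**(b)** For all $N$, $\alpha>0$ and $r\in[1,\infty)$, we show that, up to factors polynomial in $r$,
$$\mathcal E_{\rm crit}\approx\min\Big\{1,\frac{e^{6\Lambda/5}}{\sqrt N}\Big\},\qquad\Lambda:=(1-\tau(\alpha))_+\,r$$
(Theorem 8.1).

**(c)** For $r=\infty$, we locate two thresholds. The error $\mathcal E_{\rm val}(N,\alpha_N,\infty)$ tends to zero if $\liminf\alpha_N(\ln N)^2>8/25$. It stays away from zero if $\limsup\alpha_N(\ln N)^2<8/25$. The error $\mathcal E_{\rm crit}(N,\alpha,\infty)$ is $O(N^{-1/2})$ if $\alpha>\alpha_*$. If $\alpha\le\alpha_*$, it is infinite for every $N$, even when only local minimizers of (1.3) are admitted (Theorems 7.1 and 8.2).

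This answers the question of [7] on our class. For fixed $r$, the factor $\alpha^{-1/2}$ can be removed from both bounds. If the constant in (1.4) must be independent of $r$, or polynomial in $r$, then no power of $1/\alpha$ suffices.

### 1.2 Related work

Consistency of the SAA for uncertain dynamical systems is studied in [10] and, for unconstrained controls with a Tikhonov term, in [13]. The closest work to ours is [7]. With Lipschitz constants equal to one, its explicit bound for optimal values is at least a multiple of $e^{4r}/\sqrt{\alpha N}$.

Javeed and Milz [4] prove a limit theorem at scale $N^{-1/2}$ for optimal values over a bounded feasible set without regularization. The observation that optimal values do not need strong convexity at fixed $r$ is thus theirs. Aronna, Machado and Sierra Fonseca [1] obtain rates and limit distributions for fixed $\alpha$ and compact $U$. Strongly convex problems are treated in [8], and composite problems with general convex regularizers in [9]. Upper bounds on the statistical complexity of neural ODEs appear in [3, 6]. We know of no earlier matching bounds in $(\alpha,r)$ for (1.1), and of no earlier threshold for SAA critical points.

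Several ideas in our proofs have precedents:

- Expansions in iterated integrals are classical, and [3] uses them to bound Rademacher complexities.
- Such complexities are propagated along flows in [2], and the entropy of reachable sets is used in [14].
- Bounding extremal controls through the Hamiltonian is a standard device in regularity theory; see [12].
- The lower bounds use the Salem–Zygmund argument [11] and Assouad's method [15].

### 1.3 Manuscript overview

Sections 2 and 3 fix the notation and the problem class. Section 4 bounds the sampling error uniformly over $L^1$-balls of controls, and Section 5 bounds the $L^1$-norm of critical points. Section 6 introduces the systems used for the lower bounds. The main results are proved in Sections 7 and 8. Appendices A and B contain the probabilistic tools.

## 2 Notation

Euclidean and spectral norms are written $|\cdot|$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the norms of $L^1$, $L^\infty$. For a differentiable map $f$, we let $\|f\|_{C^{1,1}}$ be the maximum of $\sup|f|$ and the Lipschitz constants of $f$ and $Df$. The Lie bracket is $[X,Y]:=DY\,X-DX\,Y$. We write $\mathcal N(A,\varepsilon)$ for the least number of closed $\varepsilon$-balls with centers in $A$ that cover $A$.

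Let $\Gamma$ be a standard Gaussian vector in a finite dimensional Hilbert space $H$. For a bounded set or family $z=(z_v)_v$ in $H$, we define
$$\operatorname{gw}(z):=\mathbb E\sup_v(\Gamma,z_v)_H,\qquad\|z\|_G:=\mathbb E\sup_v|(\Gamma,z_v)_H|.$$
The second quantity is a seminorm on families. It does not increase when each $z_v$ is multiplied by a scalar in $[-1,1]$, and it is at most $\|z\|_H$ for a constant family.

The constants $c,C>0$ may change from line to line. They depend only on the numbers $m,\lambda,B$ fixed below.

## 3 Assumptions on the problem class

We fix $m\ge2$, $\lambda\ge0$ and $B\ge B_0(1+\lambda)$. Here $B_0\ge1$ is an absolute constant, large enough to accommodate our examples. The state dimension $n$ is arbitrary.

**Assumption 1.** The set $U$ is closed and convex, $0\in U$, and $|v|\le r$ for all $v\in U$, where $r\in[1,\infty]$.

**Assumption 2.** The map $x_0$ is bounded and measurable, and $f_0,f_1,F$ are Carathéodory mappings. For each $\xi$ and each unit vector $v\in\mathbb R^m$, the maps $f_0(\cdot,\xi)$, $f_1(\cdot,\xi)v$ and $F(\cdot,\xi)$ have $C^{1,1}$-norm at most $B$ on $\mathbb R^n$.

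**Assumption 3.** For all unit vectors $v\in\mathbb R^m$ and $z\in\mathbb R^n$, the following hold on $\mathbb R^n\times\Xi$, with derivatives taken in $x$.

(a) $|D(f_1v)|\le1$, $\ |[f_0,f_1v]|\le1$, and $z^TDf_0\,z\le\lambda$.

(b) $0\le F\le1$, $\ |\nabla F|\le1$, and $|f_1^T\nabla F|\le1$.

Assumption 3 fixes units. Any problem with uniformly bounded $C^{1,1}$ data satisfies it for some $\lambda$ after shifting $F$ and rescaling the control and the objective. For $r<\infty$, our assumptions imply those of [7].

We define $\mathcal E_{\rm val}(N,\alpha,r)$ as the supremum of $\mathbb E|\widehat v_N^*-v^*|$ over all problems satisfying Assumptions 1–3. We define $\mathcal E_{\rm crit}(N,\alpha,r)$ as the supremum of $\mathbb E[\chi(u_N^*)]$ over these problems and all measurable selections $u_N^*$ of SAA critical points.

We use the following standard facts (cf. [1, 13]). The map $u\mapsto x^u(1,\xi)$ is weakly sequentially continuous and continuously differentiable on $L^2$. In particular, (1.3) has a solution. Moreover, $\nabla g=\mathbb E[\nabla_uT]$, where
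$$[\nabla_uT(u,\xi)](t)=f_1(x^u(t,\xi),\xi)^Tp^u(t,\xi),\tag{3.1}$$
and the adjoint state solves
$$\dot p=-D_x(f_0+f_1u(t))^Tp,\qquad p(1)=\nabla F(x^u(1,\xi),\xi).\tag{3.2}$$
A control $u$ is an SAA critical point if and only if
$$u(t)=\Pi_U\big(-[\nabla\widehat g_N(u)](t)/\alpha\big)\quad\text{for a.e. }t.\tag{3.3}$$

## 4 Uniform expectation bounds via covering numbers of reachable sets

This section estimates the sampling error over all controls with a given $L^1$-bound.

**Theorem 4.1.** If Assumptions 2 and 3 hold, then for all $\ell\ge0$ and $N\in\mathbb N$,
$$\mathbb E\sup_{\|u\|_1\le\ell}|\widehat g_N(u)-g(u)|\le C(1+\ell)^2\frac{e^{\ell/5}}{\sqrt N},\tag{4.1}$$
$$\mathbb E\sup_{\|u\|_1\le\ell}\|\nabla\widehat g_N(u)-\nabla g(u)\|\le C(1+\ell)^{7/2}\frac{e^{6\ell/5}}{\sqrt N}.\tag{4.2}$$

The proof rests on two lemmas, for which we fix the sample. Let $H:=(\mathbb R^n)^N$ with $\|x\|_H^2:=N^{-1}\sum_i|x_i|^2$, and let $|x|_\infty:=\max_i|x_i|$. Let $X_0:=f_0/B$, and let $X_1,\dots,X_m$ be the columns of $f_1$. These fields act on $H$ componentwise, with parameter $\xi^i$ in component $i$. We define
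$$V:=\{(v_0,v')\in\mathbb R\times\mathbb R^m:|v_0|+|v'|\le1\},\qquad X_v:=\sum_{a=0}^mv_aX_a.$$
For $v\in V$, the field $X_v$ is $1$-Lipschitz in both norms, and $|X_v|_\infty\le B$.

Let $\mathcal R(S,y)$ be the set of values at time $S$ of the solutions $x^v$ of
$$\dot x=X_{v(t)}(x),\qquad x(0)=y,$$
with $v(\cdot)$ measurable and $V$-valued. This set increases with $S$ because $0\in V$.

**Lemma 4.2.** For all $y\in H$ and $\varepsilon\in(0,1]$,
$$\ln\mathcal N(\mathcal R(1,y),\varepsilon)\le C\varepsilon^{-2/5}\ln(e/\varepsilon).$$

*Proof.* Let $k:=\lceil\varepsilon^{-2/5}\rceil$, $h:=1/k$ and $t_j:=jh$. For $0\le j<k$ and $0\le a,b\le m$, the numbers
$$I_j^a(v):=\int_{t_j}^{t_{j+1}}v_a\,dt,\qquad I_j^{ab}(v):=\int_{t_j}^{t_{j+1}}v_a(t)\int_{t_j}^tv_b(t')\,dt'\,dt$$
lie in $[-1,1]$. We split the controls into at most $(2k^3)^{k(m+1)(m+2)}$ classes, on each of which these numbers vary by at most $h^3$. We fix a class and a member $\bar v$. All families below are indexed by this class.

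Let $\Delta_{j,v}:=x^v(t_j)-x^{\bar v}(t_j)$. For fixed $j$, we set $\bar x:=x^{\bar v}(t_j)$, $d_v(t):=x^v(t)-\bar x$, $A_a:=DX_a(\bar x)$, and
$$R_a(d):=X_a(\bar x+d)-X_a(\bar x)-A_ad.$$
Inserting the integral equation for $d_v$ into its own linear term gives $d_v(t_{j+1})=\Delta_{j,v}+P_v+E_v$, where
$$P_v:=\sum_aI_j^a(v)X_a(\bar x)+\sum_{a,b}I_j^{ab}(v)A_aX_b(\bar x),$$
$$E_v:=\sum_a\int_{t_j}^{t_{j+1}}v_a(t)\Big(A_a\Delta_{j,v}+R_a(d_v(t))+\sum_b\int_{t_j}^tv_bA_a\big[X_b(\bar x+d_v)-X_b(\bar x)\big]dt'\Big)dt.$$
Hence
$$\Delta_{j+1,v}=\Delta_{j,v}+(P_v-P_{\bar v})+(E_v-E_{\bar v}).\tag{4.3}$$
By the choice of the class, $P_v-P_{\bar v}$ is at most $Ch^3$ both in $|\cdot|_\infty$ and in $\|\cdot\|_G$.

We first evaluate (4.3) in $|\cdot|_\infty$. Let $D_j:=\sup_v|\Delta_{j,v}|_\infty$. On $[t_j,t_{j+1}]$, we have $|d_v(t)-\Delta_{j,v}|_\infty\le Bh$. Since $R_a$ is $2$-Lipschitz and $|R_a(d)|_\infty\le B|d|_\infty^2$, it follows that $|R_a(d_v(t))|_\infty\le2D_j+Ch^2$. Thus
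$$D_{j+1}\le(1+Ch)D_j+Ch^3.$$
As $D_0=0$, we obtain $D_j\le Ch^2$ and $|d_v(t)|_\infty\le Ch$. On the set $\{|d|_\infty\le Ch\}$, the map $R_a$ is $Ch$-Lipschitz in every component, and therefore in $\|\cdot\|_H$.

We now evaluate (4.3) in $\|\cdot\|_G$. Let $G_j:=\|\Delta_j\|_G$. Lemma A.1(c) gives
$$\|d(t)\|_G\le G_j+C\int_{t_j}^t(1+\|d(t')\|_G)\,dt',$$
so $\|d(t)\|_G\le C(G_j+h)$. Applying Lemma A.1(c) to the three terms of $E_v$ yields
$$\|E\|_G\le ChG_j+Ch^2(G_j+h).$$
Since $\|E-E_{\bar v}\|_G\le2\|E\|_G$, we get $G_{j+1}\le(1+Ch)G_j+Ch^3$, and so $G_k\le Ch^2$.

By Sudakov's inequality (Lemma A.1(b)), the endpoints of one class have logarithmic $\varepsilon$-covering number at most $Ch^4\varepsilon^{-2}\le C\varepsilon^{-2/5}$. Adding the logarithm of the number of classes proves the claim. ∎

**Lemma 4.3.** For all $y\in H$ and $S\in\mathbb N$, we have $\operatorname{gw}(\mathcal R(S,y))\le CS^2e^{S/5}$.

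*Proof.* Let $\varepsilon\le1$ and $\varepsilon':=\varepsilon e^{-S}$. We choose an $\varepsilon'$-net of $\mathcal R(1,y)$, then an $\varepsilon'$-net of $\mathcal R(1,y')$ for each net point $y'$, and so on for $S$ steps. Each flow over unit time is $e$-Lipschitz. Hence the last generation is a net of $\mathcal R(S,y)$ with radius $\varepsilon'\sum_{j<S}e^j\le\varepsilon$. Lemma 4.2 gives
$$\ln\mathcal N(\mathcal R(S,y),\varepsilon)\le CS(e^S/\varepsilon)^{2/5}\big(S+1+\ln(1/\varepsilon)\big).$$
The set has diameter at most $2BS$. By monotonicity of covering numbers, Dudley's integral is at most $2BS$ times the integral over $(0,1)$. The latter is at most $CSe^{S/5}$. ∎

*Proof of Theorem 4.1.* Let $S:=\lceil\ell+B\rceil$ and $\mathcal R:=\mathcal R(S,(x_0(\xi^i))_i)$, and let $\|u\|_1\le\ell$. In the new time $\int_0^t(B+|u|)$, the ensemble (1.2) becomes $\dot x=X_v(x)$ with $v=(B,u)/(B+|u|)\in V$. So $(x^u(t,\xi^i))_i\in\mathcal R$ for all $t$. Since $F$ is $1$-Lipschitz and bounded by one, Lemma 4.3 and Lemma A.1(a), (c), (d) imply (4.1).

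For (4.2), let $\mathcal Q(s)$ be the set of values at time $s$ of the solutions of
$$\dot q=DX_{v(s)}(x(s))^Tq,\qquad q(0)\in\nabla F(\mathcal R),$$
where $(x(\cdot),v(\cdot))$ is any measurable input with values in $\mathcal R\times V$. These sets increase with $s$, and $|q|_\infty\le e^s$ on $\mathcal Q(s)$. The same time change, run backward, shows that $(p^u(t,\xi^i))_i\in\mathcal Q(S)$.

On $\mathcal Q(s)\times\mathcal R\times V$, an increment of $DX_v(x)^Tq$ has norm at most $\|\Delta q\|_H+Ce^s(\|\Delta x\|_H+|\Delta v|)$. Its square is therefore at most
$$(1+1/S)\|\Delta q\|_H^2+CSe^{2s}(\|\Delta x\|_H^2+|\Delta v|^2).$$
Lemma A.1(a) and the integral equation for $q$ give
$$\operatorname{gw}(\mathcal Q(s))\le B\operatorname{gw}(\mathcal R)+\int_0^s\Big[(1+1/S)\operatorname{gw}(\mathcal Q(s'))+C\sqrt S\,e^{s'}(\operatorname{gw}(\mathcal R)+1)\Big]ds'.$$
By Gronwall's inequality and Lemma 4.3, $\operatorname{gw}(\mathcal Q(S))\le CS^{7/2}e^{6S/5}$.

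By (3.1), the sample values of the $a$th coordinate of $[\nabla_uT](t)$ form the vector $(X_a(x_i,\xi^i)^Tp_i)_i$ with $(x,p)\in\mathcal R\times\mathcal Q(S)$. Its entries are bounded by $Be^S$, and its increments are at most $e^S\|\Delta x\|_H+B\|\Delta p\|_H$. We apply Lemma A.1(a), (c), (d) to this family, indexed by $(u,t)$, and sum over $a=1,\dots,m$. This gives (4.2). ∎

## 5 Control bounds via the Hamiltonian

By Assumption 3(b), the zero control has objective value at most one. Hence
$$v^*\text{ and }\widehat v_N^*\text{ do not change if we require }\|u\|\le\min\{r,\sqrt{2/\alpha}\}.\tag{5.1}$$
Critical points can be much larger. Their size is governed by the maximal solution $Z_\alpha$ of
$$Z'(s)=\lambda+\frac1\alpha\Big(1+\int_0^se^{Z}\Big),\qquad Z(0)=0.\tag{5.2}$$

**Theorem 5.1.** If Assumptions 1–3 hold, then every SAA critical point $u$ has the following properties.

(a) If $\alpha>\alpha_*$, then $\|u\|_1\le Z_\alpha(1)<\infty$.

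(b) If $r<\infty$, then $\|u\|_1\le(1-\tau(\alpha))_+r+2\ln r+C$.

We first record the properties of (5.2) that we need.

**Lemma 5.2.**

(a) The solution $Z_\alpha$ blows up at time $\tau(\alpha)$.

(b) The function $\tau$ is an increasing bijection of $(0,\infty)$, and $\tau(\alpha/\gamma)\le\tau(\alpha)/\gamma$ for $\gamma\in(0,1]$.

(c) If $\alpha\le\alpha_*$ and $0\le s<\tau(\alpha)$, then $Z_\alpha(s)\le2\ln(C/(\tau(\alpha)-s))$.

*Proof.* Equation (5.2) is the Liouville equation $\alpha Z''=e^Z$ with $Z'(0)=\lambda+1/\alpha$. Thus $(Z')^2$ equals the bracket in (1.5) at $z=Z$, which proves (a).

The bracket is continuous and strictly decreasing in $\alpha$. It tends to $\infty$ as $\alpha\to0$ and to $\lambda^2$ as $\alpha\to\infty$. Replacing $\alpha$ by $\alpha/\gamma$ multiplies it by at least $\gamma^2$. Dominated and monotone convergence now give (b).

For $\alpha\le\alpha_*$, the bracket is at least $ce^z$. Integration over $(Z_\alpha(s),\infty)$ gives $\tau(\alpha)-s\le Ce^{-Z_\alpha(s)/2}$, which is (c). ∎

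*Proof of Theorem 5.1.* Let $Y(s):=\lambda s+\int_{1-s}^1|u|$, and let $x_i,p_i$ be the state and adjoint state for $\xi^i$. Assumption 3 and (3.2) give $|p_i(1-s)|\le e^{Y(s)}$. The function $h:=\nabla\widehat g_N(u)$ is absolutely continuous, and $|h(1)|\le1$.

The function
$$\Phi(\zeta):=\max_{v\in U}\{-\zeta^Tv-(\alpha/2)|v|^2\}$$
is continuously differentiable, and $\nabla\Phi(h(t))=-u(t)$ by (3.3). Strong concavity of the maximand and $0\in U$ imply
$$\alpha^2|u(t)|^2\le2\alpha\Phi(h(t))\le|h(t)|^2.$$
For fixed $v$, the derivative of $p_i^Tf_1(x_i,\xi^i)v$ is $p_i^T[f_0+f_1u(t),f_1v]$. At $v=u(t)$, the bracket of the two control fields vanishes. Hence, for a.e. $t$,
$$\Big|\frac d{dt}\Phi(h(t))\Big|=\Big|\frac1N\sum_ip_i^T[f_0,f_1u(t)](x_i,\xi^i)\Big|\le|u(t)|\,e^{Y(1-t)}.$$
It follows that $\alpha|u(1-s)|\le M(s)$, where
$$M(s):=\Big(1+2\alpha\int_0^s|u(1-s')|\,e^{Y(s')}ds'\Big)^{1/2}.$$
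We have $M'(s)=\alpha|u(1-s)|e^{Y(s)}/M(s)\le e^{Y(s)}$. Therefore, for each $\beta\in(0,\alpha]$,
$$Y'(s)\le\lambda+\frac1\beta\Big(1+\int_0^se^Y\Big).$$
Gronwall's inequality, applied to $(Y-Z_\beta)_+$, yields $Y(s)\le Z_\beta(s)$ whenever $s\le1$ and $s<\tau(\beta)$. Taking $\beta=\alpha$ and $s=1$ proves (a).

For (b), let $\beta:=\min\{\alpha,\alpha_*\}$ and $s:=(\tau(\beta)-1/r)_+$. Then $Y(s)\le2\ln r+C$, by Lemma 5.2(c) if $s>0$ and trivially if $s=0$. Since $\|u\|_1\le Y(s)+r(1-s)$ and $\tau(\beta)=\min\{\tau(\alpha),1\}$, the claim follows. ∎

## 6 Building blocks for the lower bounds

Our examples combine two systems. In the first, the control $u_2$ records $K$ numbers at a scale of about $K^{-5/2}$, and $u_1$ magnifies them by $e^\ell$. This allows $K\approx e^{2\ell/5}$. The second system attains equality in the differential inequality of Section 5. The controls $u_3,\dots,u_m$ do not enter the dynamics, and we set them to zero.

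We fix a smooth odd function $\operatorname{sat}:\mathbb R\to[-3,3]$ that is the identity on $[-2,2]$, is constant on $[4,\infty)$, and satisfies $0\le\operatorname{sat}'\le1$. Its flow $\Psi_y$ is odd, and $\Psi_y(z)=e^yz$ whenever $|z|\le2$ and $|e^yz|\le2$. We also fix a smooth, compactly supported function $\kappa$ with $\kappa(y)=e^y$ on $[-1,1]$.

Let $L\ge L_0$, where $L_0$ is a sufficiently large constant, and let $10\ln L\le\ell\le L$. We define
$$\delta:=L^{-2},\qquad K:=\lfloor L^{-4}e^{2\ell/5}\rfloor\ge1,\qquad\rho:=\min\{1,\sqrt{K/N}\},$$
so that
$$\rho\ge\tfrac12\min\{1,L^{-2}e^{\ell/5}/\sqrt N\}.\tag{6.1}$$
For $j\in\mathbb N$, let
$$\phi_j(t):=\tfrac4{\sqrt3}L\sin^2(\pi L^2t)\cos(6\pi jL^2t)\,\mathbf 1_{[0,L^{-2}]}(t).$$
These functions are orthonormal, since $\sin^4(\pi t)$ has mean $3/8$ and no frequency above two. Moreover, $\|\phi_j\|_\infty\le3L$, $\|\phi_j'\|_\infty\le CjL^3$, and $\|\phi_j\|_{C^{1,1}}\le Cj^2L^5$.

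Unless stated otherwise, $\xi=(J,\sigma)$ is uniform on $\{1,\dots,K\}\times\{-1,1\}$. We define
$$b_0:=\frac{\sqrt K}{\delta e^{\ell}}\phi_{J+3},\qquad b_1:=\frac{\phi_1}{\delta e^\ell},\qquad b_2:=\frac{\phi_2}{\delta e^\ell},\qquad b_3:=L^{-6}\phi_3.$$
Since $K^{5/2}e^{-\ell}\le L^{-10}$, each $b_k$ has $C^{1,1}$-norm at most $C/L$. The first system has zero initial values and reads
$$\dot\theta=1,\qquad\dot y=u_1,\qquad\dot z_k=\operatorname{sat}(z_k)u_1+\kappa(y)b_k(\theta)u_2\quad(0\le k\le3).\tag{6.2}$$

**Lemma 6.1.** If $\|u\|\le L$, then $z_k(1)=\Psi_{y(1)}((b_k,u_2))$, where $y(1)=\int_0^1u_1$.

*Proof.* The integral of $|u|$ over $[0,L^{-2}]$ is at most one. On this interval, $|y|\le1$, and $e^{y(t)}\int_0^tb_ku_2$ is bounded by $C/L\le2$. This function therefore solves the equation for $z_k$, and $z_k(t)=\Psi_{y(t)}((b_k,u_2))$ at $t=L^{-2}$. Afterward $\dot z_k=\operatorname{sat}(z_k)\dot y$, so the identity persists. ∎

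The second system is scalar:
$$\dot w=\lambda\operatorname{sat}(w)-1+\operatorname{sat}(w)u_1,\qquad w(0)=w_0.\tag{6.3}$$
By (3.1), the gradient of $u_1\mapsto w(1)$ is the continuous function
$$t\mapsto\operatorname{sat}(w(t))\exp\Big(\int_t^1\operatorname{sat}'(w)(\lambda+u_1)\Big).\tag{6.4}$$

**Lemma 6.2.**

(a) If $w(1)>0$, then $w>0$ on $[0,1]$ and $w(1)\le w_0e^{\lambda+\|u_1\|_1}$.

(b) Let $u_1\ge0$, $w(1)\in(0,1]$ and $Y(s):=\lambda s+\int_{1-s}^1u_1$. Then (6.4) equals $w(1)+\int_0^{1-t}e^Y$.

*Proof.* We can write $\dot w=k(t)w-1$ with $|k|\le\lambda+|u_1|$. So $w(t)\exp(-\int_0^tk)$ decreases, which gives (a).

For (b), the function
$$t\mapsto e^{-Y(1-t)}\Big(w(1)+\int_0^{1-t}e^Y\Big)$$
has values in $(0,2]$ because $Y$ is nonnegative and nondecreasing. It solves the equation in (6.3) and has the same final value as $w$, so it equals $w$. Inserting it into (6.4) gives (b). ∎

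**Lemma 6.3.** The system (6.2)–(6.3), and its subsystems with states $(\theta,y,z_0)$ and $w$, satisfy Assumption 3(a) and the conditions on $f_0,f_1$ in Assumption 2.

*Proof.* The $C^{1,1}$-norms are at most $B_0(1+\lambda)$ for an absolute constant $B_0$. The first column of $f_1$ is a $1$-Lipschitz function of $(z,w)$, and the second is a $1$-Lipschitz function of $(\theta,y)$. The Cauchy–Schwarz inequality gives $|D(f_1v)|\le|v|$.

The only entry of $Df_0$ that can be nonzero is the diagonal entry $\lambda\operatorname{sat}'(w)$. The bracket $[f_0,f_1v]$ has $w$-component $-\operatorname{sat}'(w)v_1$ and $z_k$-components $\kappa(y)b_k'(\theta)v_2$, and its other components vanish. Its norm is thus at most $|v|$. ∎

We pair (6.3) with the function $\omega(x):=\int_0^x(1-2|x'|)_+dx'$. It satisfies $|\omega|\le1/4$ and $\omega'(0)=1$. For $\bar w\in[0,1]$,
$$|\operatorname{sat}(w)|\,\omega'(w-\bar w)\le(1+|w-\bar w|)(1-2|w-\bar w|)_+\le1.\tag{6.5}$$

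Finally, for a sample $\xi^i=(J^i,\sigma^i)$, we define
$$N_j:=\#\{i:J^i=j\},\qquad\Sigma_j:=\sum_{i:\,J^i=j}\sigma^i,\qquad Q:=\frac1N\sum_{j:\,N_j\ge N/(2K)}|\Sigma_j|.$$
Given all $N_j$ and $|\Sigma_j|$, the signs of the nonzero $\Sigma_j$ are independent and uniform.

## 7 Sharp rates for optimal values

We now prove contribution (a) and the first threshold in (c).

**Theorem 7.1.** For the class of Section 3, the following statements hold.

(a) Let $N\in\mathbb N$, $\alpha>0$, $r\in[1,\infty]$ and $L:=\min\{r,\sqrt{2/\alpha}\}$. Then
$$\frac c{(1+L)^{3}}\min\Big\{1,\frac{e^{L/5}}{\sqrt N}\Big\}\le\mathcal E_{\rm val}(N,\alpha,r)\le C(1+L)^2\min\Big\{1,\frac{e^{L/5}}{\sqrt N}\Big\}.$$

(b) If $\liminf\alpha_N(\ln N)^2>8/25$, then $\mathcal E_{\rm val}(N,\alpha_N,\infty)\to0$. If $\limsup\alpha_N(\ln N)^2<8/25$, then $\liminf\mathcal E_{\rm val}(N,\alpha_N,\infty)>0$.

The lower bounds come from the next proposition. Its second part shows that no other sampling-based method avoids the exponential sample size.

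**Proposition 7.2.** Let $L=\min\{r,\sqrt{2/\alpha}\}\ge L_0$, $\eta\in[1/L,1/4]$ and $\ell:=(1-2\eta)L$. Let $U$ be the ball of radius $r$, or $\mathbb R^m$ if $r=\infty$. There are data with $n=3$ satisfying Assumptions 1–3 such that, for every $N$:

(a) $\mathbb E|\widehat v_N^*-v^*|\ge c\eta\rho$ under the uniform distribution of $\xi$;

(b) for each map $\widehat u:\Xi^N\to\mathcal U$, there is a distribution of $\xi$ under which $\widehat u=\widehat u(\xi^1,\dots,\xi^N)$ satisfies $\mathbb E[g(\widehat u)+\psi(\widehat u)]-v^*\ge c\eta\rho$.

*Proof.* We fix smooth functions $\Theta,W:\mathbb R\to[0,1]$. The function $\Theta$ equals one on $(-\infty,-2]$, vanishes on $[0,\infty)$, and has $|\Theta'|\le1$. The function $W$ is even, equals one on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. We use the states $(\theta,y,z_0)$ of (6.2) and
$$F:=(1-\eta)\Theta(y-\ell)+c_0\eta\big(W(z_0)+3-\sigma\operatorname{sat}(z_0)\big).$$
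Then $F\ge0$, and $F$, $|\nabla F|$, $|f_1^T\nabla F|$ are at most $1-\eta+Cc_0\eta$. So Assumptions 2 and 3 hold for a small constant $c_0>0$.

*A reduced problem.* Let $(y_*,a_*)$, with $a_*\ge0$, minimize the coercive function
$$\jmath(y,a):=\frac\alpha2(y^2+\delta^2a^2)+(1-\eta)\Theta(y-\ell)+c_0\eta W(\Psi_y(e^{-\ell}a)),$$
which is even in $a$. Since $\alpha/2\le L^{-2}$ and $\ell+1\le(1-\eta)L$,
$$\jmath(\ell,1)=\frac\alpha2(\ell^2+\delta^2)\le(1-\eta)^2.$$
Comparison with this point gives $y_*^2+\delta^2a_*^2\le(L-1)^2$ and $y_*>\ell-2$.

Let $z_*:=\Psi_{y_*}(e^{-\ell}a_*)$ and $a':=e^{\ell-y_*}<8$. Comparison with $(y_*,a')$, where the last term of $\jmath$ vanishes, gives
$$\frac\alpha2\delta^2a_*^2+c_0\eta W(z_*)\le\frac\alpha2\delta^2(a')^2\le64L^{-6}<c_0\eta.$$
Hence $a_*\le a'<8$ and $z_*=a_*/a'\in(1/2,1]$. We set $v_0:=\jmath(y_*,a_*)+3c_0\eta\le1$.

*A bound for all controls.* For $\|u\|\le L$, let $a_j:=\sqrt K(\phi_{j+3},u_2)/\delta$. Lemma 6.1 gives $z_0(1)=\Psi_{y(1)}(e^{-\ell}a_J)$. Bessel's inequality gives $\|u\|^2\ge y(1)^2+\delta^2K^{-1}\sum_ja_j^2$. Thus, under any distribution for which $J$ is uniform,
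$$g(u)+\psi(u)\ge v_0-c_0\eta\,\mathbb E[\sigma\zeta_J(u)],\tag{7.1}$$
where $\zeta_j(u):=\operatorname{sat}(\Psi_{y(1)}(e^{-\ell}a_j))\in[-3,3]$. If $\|u\|>L$, then $\psi(u)>1$, and (7.1) holds with $\zeta_j(u):=0$.

*A family of competitors.* For $\varsigma\in\{-1,1\}^K$, let
$$u^\varsigma:=\Big(y_*,\ \delta a_*K^{-1/2}\sum_j\varsigma_j\phi_{j+3}\Big).$$
Then $\|u^\varsigma\|\le L-1$, and for each $\xi=(J,\sigma)$,
$$T(u^\varsigma,\xi)+\frac\alpha2\|u^\varsigma\|^2=v_0-c_0\eta z_*\sigma\varsigma_J.\tag{7.2}$$
By Lemma B.2, $u^\varsigma\in\mathcal U$ for at least half of the vectors $\varsigma$.

(a) By (7.1), $v^*\ge v_0$. Let $\varsigma_j$ be the sign of $\Sigma_j$, or an independent uniform sign if $\Sigma_j=0$. Given all $N_j$ and $|\Sigma_j|$, the control $u^\varsigma$ is feasible with probability at least $1/2$. In that case, (7.2) gives $\widehat v_N^*\le v_0-c_0\eta Q/2$. Lemma B.1 yields the claim.

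(b) Let $\beta:=\rho/32$. We draw $\varsigma$ uniformly, and let $J$ be uniform with $\mathbb E[\sigma\mid J]=\beta\varsigma_J$. If $u^\varsigma$ is feasible, then $v^*\le v_0-c_0\eta\beta/2$ by (7.2). In any case $v^*\le v_0$, as we see by averaging (7.2) over a fixed feasible pair $u^{\varsigma'},u^{-\varsigma'}$. So the mean of $v^*$ over $\varsigma$ is at most $v_0-c_0\eta\beta/4$.

Changing one sign $\varsigma_j$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac NK\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2N}K\le\frac3{32^2}.$$
By Pinsker's inequality, the total variation distance is at most $1/24$. Hence the mean of $\varsigma_j\zeta_j(\widehat u)$, over $\varsigma$ and the sample, is at most $1/8$. By (7.1), the mean objective value of $\widehat u$ is at least $v_0-c_0\eta\beta/8$. Therefore some $\varsigma$ gives an expected suboptimality of at least $c_0\eta\beta/8$. ∎

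*Proof of Theorem 7.1.* (a) The upper bound follows from (5.1), (4.1) and $v^*,\widehat v_N^*\in[0,1]$. For $L\ge L_0$, the lower bound follows from (6.1) and Proposition 7.2(a) with $\eta=1/L$. For $L<L_0$, it suffices to take $F=(1+\sigma)/2$, for which the error is at least $c/\sqrt N$.

(b) Let $L_N:=\sqrt{2/\alpha_N}$. In the first case, $\limsup L_N/\ln N<5/2$, and we apply (a). In the second case, $\liminf L_N/\ln N>5/2$. For a small fixed $\eta>0$, we then have $L_N^{-2}e^{(1-2\eta)L_N/5}/\sqrt N\to\infty$. Proposition 7.2(a) and (6.1) give an error of at least $c\eta$ for all large $N$. ∎

## 8 Sharp rates for criticality measures

This section proves contribution (b) and the second threshold in (c).

**Theorem 8.1.** Let $N\in\mathbb N$, $\alpha>0$, $r\in[1,\infty)$ and $\Lambda:=(1-\tau(\alpha))_+r$. For the class of Section 3,
$$cr^{-12}\min\Big\{1,\frac{e^{6\Lambda/5}}{\sqrt N}\Big\}\le\mathcal E_{\rm crit}(N,\alpha,r)\le Cr^6\min\Big\{1,\frac{e^{6\Lambda/5}}{\sqrt N}\Big\}.$$

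*Proof.* *Upper bound.* At an SAA critical point $u$, we have $\chi(u)\le2r$. Since projections are nonexpansive, we also have $\chi(u)\le\|\nabla g(u)-\nabla\widehat g_N(u)\|$. By Theorem 5.1(b), we may apply (4.2) with $\ell=\min\{r,\Lambda+2\ln r+C\}$. The resulting power of $r$ is $7/2+12/5<6$.

*Lower bound if $r<L_0$ or $\Lambda<10\ln r+1$.* In this case $e^{6\Lambda/5}\le Cr^{12}$, so it suffices to show $\mathcal E_{\rm crit}\ge c/\sqrt N$. We take $\dot x=u_1$, $x(0)=0$, $U=[0,1]\times\{0\}^{m-1}$, and
$$F=\tfrac12+\tfrac14(\sigma-N^{-1/2})\sin x$$
with a uniform sign $\sigma$. Then $\chi(0)=1/(4\sqrt N)$. The zero control is an SAA critical point when $\sum_i\sigma^i\ge\sqrt N$. This event has positive probability for each $N$, and hence probability at least $c$ by the central limit theorem. Outside it, we select any SAA solution.

In the rest of the proof, $r\ge L_0$ and $\Lambda\ge10\ln r+1$. In particular, $\alpha<\alpha_*$.

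*The first control.* Let $\gamma:=1-1/r$, and let $Y$ solve
$$Y'(s)=\lambda+\min\Big\{r-1,\ \frac\gamma\alpha\Big(1+\int_0^se^Y\Big)\Big\},\qquad Y(0)=0,\tag{8.1}$$
on $[0,1]$. We set $\bar u(t):=Y'(1-t)-\lambda$ and $\ell:=\int_0^1\bar u$.

The second entry of the minimum increases, and $Y=Z_{\alpha/\gamma}$ as long as that entry is below $r-1$. By Lemma 5.2, the minimum equals $r-1$ for $s\ge\tau(\alpha)/\gamma$. Hence
$$r-1\ge\ell\ge\gamma r\,(1-\tau(\alpha)/\gamma)=\Lambda-1\ge10\ln r.$$
We use Section 6 with this $\ell$ and $L:=r$. We may assume $\alpha\delta\le1$.

*The problem.* Let $\mu:=\alpha\delta^2\le\delta$ and $\bar w:=1-2\mu/\gamma\in(0,1]$. We take the seven states of (6.2) and (6.3), choosing $w_0$ so that $w(1)=\bar w$ for $u_1=\bar u$. We set $U:=[0,r-1]\times[-1,1]\times\{0\}^{m-2}$ and
$$F:=\tfrac12-\gamma\,\omega(w-\bar w)+F_0(\operatorname{sat}(z_0),\dots,\operatorname{sat}(z_3),\sigma),$$
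$$F_0(z,\sigma):=\mu(z_0^2-1)^2-\frac\mu2(z_1^2+z_2^2)+\delta z_3(\sigma z_0-z_1).$$
The last term of $F$ has $C^{1,1}$-norm at most $Cr^{-2}$. So $0\le F\le1$, and by (6.5), both $|\nabla F|$ and $|f_1^T\nabla F|$ are at most $\gamma+Cr^{-2}\le1$. Together with Lemma 6.3, this verifies Assumptions 1–3.

*Gradients.* For $a\in[-1,1]^K$ and $\beta_1\in[0,1]$, let $\beta_2\ge0$ be defined by
$$\beta_1^2+\beta_2^2+K^{-1}\sum_ja_j^2=2.\tag{8.2}$$
We consider $u=(\bar u,u_2)$ with
$$u_2:=\delta\Big(\beta_1\phi_1+\beta_2\phi_2+K^{-1/2}\sum_ja_j\phi_{j+3}\Big).$$
Then $\|u\|<r$, and Lemma 6.1 gives $z(1)=(a_J,\beta_1,\beta_2,0)\in(-2,2)^4$. Consequently, the formula $z_k(1)=e^{y(1)}(b_k,u_2)$ holds on an $L^2$-neighborhood of $u$. With Lemma 6.2(b), we obtain
$$[\nabla_{u_1}T](t)=-\gamma\Big(\bar w+\int_0^{1-t}e^Y\Big)+4\mu a_J^2(a_J^2-1)-\mu(\beta_1^2+\beta_2^2),\tag{8.3}$$
$$\nabla_{u_2}T=4\alpha\delta\sqrt K\,a_J(a_J^2-1)\phi_{J+3}-\alpha\delta(\beta_1\phi_1+\beta_2\phi_2)+r^{-8}e^\ell(\sigma a_J-\beta_1)\phi_3.\tag{8.4}$$

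*SAA critical points.* Suppose that
$$\frac{4N_j}Na_j(a_j^2-1)=-\frac{a_j}K\quad\text{for all }j,\qquad\beta_1=\frac1N\sum_j\Sigma_ja_j.\tag{8.5}$$
We average (8.3) and (8.4) over the sample. Using (8.2) and $\gamma\bar w+2\mu=\gamma$, we find
$$[\nabla_{u_1}\widehat g_N(u)](t)=-\gamma\Big(1+\int_0^{1-t}e^Y\Big),\qquad\nabla_{u_2}\widehat g_N(u)=-\alpha u_2.$$
By (8.1) and (3.3), $u$ is an SAA critical point provided that $\|u_2\|_\infty\le1$.

With the convention $\operatorname{sign}0=0$, we solve (8.5) by setting
$$a_j:=\operatorname{sign}(\Sigma_j)\Big(1-\frac N{4KN_j}\Big)^{1/2}\quad\text{if }N_j\ge\frac N{2K},$$
and $a_j:=0$ otherwise. Then $Q/\sqrt2\le\beta_1\le1$. The numbers $|a_j|$ and $Q$ depend only on the $N_j$ and $|\Sigma_j|$. The first two terms of $u_2$ are together bounded by $9/r\le1/4$. By Lemmas B.1 and B.2, the event
$$\|u_2\|_\infty\le1/2\quad\text{and}\quad\beta_1\ge c\rho\tag{8.6}$$
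has probability at least $c$. On this event, we let $u_N^*:=u$. Otherwise, we use the critical point given by $a=0$ and $\beta_1=0$.

*The criticality measure.* Assume (8.6), and let $M:=r^{-8}e^\ell\beta_1$. Taking the expectation over $\xi$ in (8.4) gives
$$D:=\nabla_{u_2}g(u)+\alpha u_2=-M\phi_3+\alpha\delta K^{-1/2}\sum_j(4a_j^3-3a_j)\phi_{j+3}.$$
Thus $(D,\phi_3)=-M$ and $\|D\|\le M+1$.

Let $d:=u_2-\Pi_{[-1,1]}(u_2-D)$. Since $U$ is a box, $\|d\|\le\chi(u)$. The function $u_2+\phi_3/(6r)$ has values in $[-1,1]$, so the variational inequality for the projection gives
$$\big(d-D,\ d+\phi_3/(6r)\big)\le0.$$
Hence $M/(6r)\le(\|D\|+1)\|d\|$, and $\chi(u)\ge\min\{1,M\}/(18r)$. Using (6.1), $r^{-8}e^\ell\ge1$ and $\ell\ge\Lambda-1$, we conclude that
$$\mathbb E[\chi(u_N^*)]\ge\frac cr\min\{1,r^{-8}e^\ell\rho\}\ge cr^{-11}\min\{1,e^{6\Lambda/5}/\sqrt N\}.\qquad∎$$

Without a control bound, the change of behavior at $\alpha_*$ becomes a dichotomy.

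**Theorem 8.2.** For the class of Section 3 with $r=\infty$, the following statements hold.

(a) If $\alpha>\alpha_*$, then for all $N\in\mathbb N$,
$$\mathcal E_{\rm crit}(N,\alpha,\infty)\le C(1+Z_\alpha(1))^{7/2}\,\frac{e^{6Z_\alpha(1)/5}}{\sqrt N}.$$

(b) Let $\alpha\le\alpha_*$, $N\in\mathbb N$ and $M>0$. There is a problem with $n=1$ and $U=\mathbb R^m$ such that, with probability at least $1/2$, (1.3) has a local minimizer $u$ with $\chi(u)\ge M$. In particular, $\mathcal E_{\rm crit}(N,\alpha,\infty)=\infty$.

*Proof.* (a) We combine Theorem 5.1(a) with (4.2), as in the preceding proof.

(b) We use (6.3) with $w_0\in(0,1)$ and $F:=\frac12-\xi\,\omega(w-1)$. Here $\xi\in\{0,1\}$ has mean $1-1/(2N)$. Assumptions 1–3 hold by Lemma 6.3 and (6.5). With probability at least $1/2$, all samples equal one. We work on this event.

The set $\{u:w^u(1)\ge1\}$ is weakly sequentially closed. It contains the constant control $u_1=2/w_0$, for which $\dot w\ge1$. The SAA objective is coercive and weakly sequentially lower semicontinuous, so it has a minimizer $u$ on this set.

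Suppose that $w^u(1)=1$. By Lemma 6.2(a), the gradient (6.4) is positive, so the Karush–Kuhn–Tucker conditions apply. Since $\omega'(0)=1$, they state that $\alpha u_1$ equals $\nu$ times (6.4) for some $\nu\ge1$. In particular, $u_1\ge0$. By Lemma 6.2(b), the function $Y(s)=\lambda s+\int_{1-s}^1u_1$ solves (5.2) on all of $[0,1]$, with $\alpha/\nu$ in place of $\alpha$. This contradicts $\tau(\alpha/\nu)\le\tau(\alpha_*)=1$.

Hence $w^u(1)>1$, and $u$ is a local minimizer of (1.3). We have $\nabla\widehat g_N(u)=-\alpha u$ and $\nabla g(u)=(1-1/(2N))\nabla\widehat g_N(u)$. Lemma 6.2(a) gives
$$\chi(u)=\frac\alpha{2N}\|u\|\ge\frac\alpha{2N}\big(\ln(1/w_0)-\lambda\big).$$
This exceeds $M$ when $w_0$ is small. ∎

## 9 Discussion

On the class considered here, Tikhonov regularization affects the exponents by limiting the $L^1$-norm of the relevant controls. The limit is $\min\{r,\sqrt{2/\alpha}\}$ for global minimizers and about $(1-\tau(\alpha))_+r$ for critical points. For $r=\infty$ and $\alpha\le\alpha_*$, Theorem 4.1 therefore gives a uniform Monte Carlo rate for the criticality measure at global SAA minimizers. By Theorem 8.2, no such rate holds at local ones.

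These are worst-case statements. The examples depend on $\alpha$ and $r$, and two of them also on $N$, so a particular problem may behave much better. The exponents $1/5$ and $6/5$ refer to $C^{1,1}$ data, the regularity assumed in [7]. The numerical thresholds refer to the units fixed in Assumption 3. We do not claim that the critical points in Theorem 8.1 are local minimizers. The exact polynomial factors, and the exponents for $m=1$, are not determined here.

## A Gaussian widths

The next lemma collects classical results; see [5, Chaps. 3, 4, 6 and 11] and [16, Chaps. 6–8].

**Lemma A.1.** The following statements hold for bounded sets and families in finite dimensional Hilbert spaces.

(a) (Sudakov–Fernique.) If $\|y_v-y_{v'}\|^2\le\sum_kL_k^2\|z^k_v-z^k_{v'}\|^2$ for all $v,v'$, with $L_k\ge0$, then $\operatorname{gw}(y)\le\sum_kL_k\operatorname{gw}(z^k)$.

(b) (Sudakov, Dudley.) With absolute constants, for all $\varepsilon>0$,
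$$c\,\varepsilon\sqrt{\ln\mathcal N(A,\varepsilon)}\le\operatorname{gw}(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\ln\mathcal N(A,\varepsilon')}\,d\varepsilon'.$$

(c) We have $\operatorname{gw}(z)\le\|z\|_G\le2\operatorname{gw}(z)+\inf_v\|z_v\|$. If $f(0)=0$ and $f$ is $L_f$-Lipschitz on a set containing $0$ and all $z_v$, then $\|f(z)\|_G\le2L_f\|z\|_G$.

(d) (Symmetrization.) Let $(v,\xi)\mapsto f_v(\xi)\in\mathbb R$ be a bounded Carathéodory function, with $v$ in a separable metric space. Equip $\mathbb R^N$ with the inner product $N^{-1}\sum_ia_ib_i$. Then
$$\mathbb E\sup_v\Big|\frac1N\sum_if_v(\xi^i)-\mathbb E f_v(\xi)\Big|\le\sqrt{\frac{2\pi}N}\ \mathbb E\big\|\big((f_v(\xi^i))_i\big)_v\big\|_G.$$

To obtain (c), note that $|(\Gamma,z_v)|\le|(\Gamma,z_{v_0})|+\sup_{v',v''}(\Gamma,z_{v'}-z_{v''})$ for each $v_0$. For its second statement, adjoin $0$ to the family and apply (a).

## B Estimates for random signs

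We use the notation of Section 6.

**Lemma B.1.** We have $\mathbb E[Q]\ge c\rho$ and $\mathbb P(Q\ge c\rho)\ge c$.

*Proof.* The binomial variable $N_1$ has mean $\nu:=N/K$ and second moment at most $\nu+\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(N_1\ge\nu/2)\ge\nu/(4+4\nu)$. On this event, $N_1\ge\max\{1,\nu/2\}$. By Khintchine's inequality, the conditional mean of $|\Sigma_1|$ given $N_1$ is at least $\sqrt{N_1/3}$. Hence
$$\mathbb E[Q]\ge c\max\{1,\sqrt\nu\}/(1+\nu)\ge c\rho.$$
Moreover, $Q\le1$ and $\mathbb E[Q^2]\le KN^{-2}\sum_j\mathbb E[\Sigma_j^2]=K/N$. So $\mathbb E[Q^2]\le\rho^2$, and the Paley–Zygmund inequality yields the second claim. ∎

**Lemma B.2.** Let $|a_j|\le8$, and let $\varsigma_1,\dots,\varsigma_K$ be independent uniform signs. With probability at least $1/2$,
$$\Big\|\delta K^{-1/2}\sum_j\varsigma_ja_j\phi_{j+3}\Big\|_\infty\le1/4.$$

*Proof.* The function is supported in $[0,L^{-2}]$ and has Lipschitz constant at most $CK^{3/2}L$. It therefore varies by at most $C/L\le1/8$ between neighboring points of a uniform grid with $K^2+1$ points. At each grid point, the squares of its coefficients sum to at most $(24/L)^2$. By Hoeffding's inequality, its modulus exceeds $1/8$ at some grid point with probability at most $2(K^2+1)e^{-cL^2}$. This is at most $1/2$ because $K\le e^L$ and $L\ge L_0$. ∎
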